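# The Aggregation Depth of Conjunctive Queries on Probabilistic Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The PTIME algorithms for conjunctive queries on tuple-independent probabilistic databases compute the answer by nesting products over the domain. We determine how much nesting is necessary. To every union of conjunctive queries $q$ we associate a computable value $\delta(q)$, possibly infinite. It is the least number of nested unbounded sums and products in a circuit of polynomial size and bounded depth for the probability of $q$. This holds even when the other gates apply arbitrary smooth functions to boundedly many arguments. If $1\le\delta(q)<\infty$, the least product-depth of polynomial-size arithmetic circuits over $\mathbb C$ is exactly $\lfloor\delta(q)/2\rfloor+1$. The lower bounds use no complexity assumption.

## 1. Problem Statement

Consider a finite relational vocabulary, with domain elements drawn from $\mathbb Q$. A *query* $q$ is a finite union of Boolean conjunctive queries, each with at least one sub-goal. We allow constants, self-joins, and the restricted arithmetic predicates of Dalvi and Suciu [6]. These are comparisons $=,\ne,<$ between a variable and a constant, or between two variables that share a sub-goal. Every variable must occur in a sub-goal. We write $V(q)$ for the largest number of variables in one sub-goal.

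Let $A_N$ consist of the constants of $q$ and $N$ points from each open interval that they determine. Each tuple $t$ over $A_N$ is present independently with probability $x_t$. The probability of $q$ is then a multilinear polynomial $p_N(q)$ in the variables $x_t$.

We evaluate it with circuits whose inputs are the $x_t$ and real constants. An *aggregate gate* computes the sum or the product of any number of arguments. A *scalar gate* applies a $C^\infty$ function, defined on an open set containing the arguments it receives.

A *plan* for $q$ is a sequence of such circuits, one for each $N\ge2$, with the following properties for some integer $c$:

- The circuit has at most $N^c$ gates and wires.
- Every path has at most $c$ gates, and every scalar gate has at most $c$ arguments.
- The circuit computes $p_N(q)$ on some non-empty open set $O_N$ of inputs.

No uniformity or symmetry is required. The *nesting depth* of a plan is the largest number of aggregate gates on a path. We study the following problem:

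**Depth.** For a given query $q$, find the least nesting depth of a plan for $q$.

**Theorem 1.1 (Depth Theorem).** For every query $q$ one can compute a value $\delta(q)\in\{0,\dots,V(q)\}\cup\{\infty\}$ such that:

1. If $\delta(q)<\infty$, then $q$ has a plan of nesting depth $\delta(q)$. It is a formula of size $O(N^{V(q)})$ over $+,\times$ and integer constants, and it is correct on all inputs.
2. No plan for $q$ has nesting depth less than $\delta(q)$. In particular, if $\delta(q)=\infty$, then $q$ has no plan.

**Background and motivation.** Dalvi and Suciu classified queries into PTIME and #P-hard, first without self-joins [5], then with self-joins [6], and then with unions [7]. For inversion-free queries, [6] gives a formula of size $O(N^{V(q)})$ by a recursion of depth at most $V(q)$. That size is optimal in general, since the answer may depend on that many inputs. We ask whether the depth can be improved, even at the price of a much larger polynomial size.

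In a database engine each level is a group-by that must wait for the previous one. Our plans allow much more than the independent joins and projections of [5]. Their wiring is arbitrary, and they may subtract, divide, and take logarithms.

Comparisons of computed values can also be added without changing Theorem 1.1. Two continuous functions either agree on $O_N$ or satisfy a strict inequality on a smaller open set. After shrinking $O_N$, every minimum, maximum, sort or case distinction therefore becomes a fixed choice of wires. Some regularity is needed, however. With merely continuous scalar gates, Kolmogorov's superposition theorem [13] would give every query a plan of nesting depth two.

The unconditional lower bounds closest to ours concern compilation of the lineage into decision diagrams [1, 11] or d-DNNFs [15]. They do not cover plans that subtract or divide. Mengel and Vinall-Smeeth [15] also refer to a recent separation of VP from VNP. We do not use it. Such a separation bears on the hard queries, whereas our main concern is the tractable ones, which have small formulas.

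In algebraic complexity, Limaye, Srinivasan and Tavenas [14] proved a depth hierarchy for specially constructed polynomials, and our rank argument adapts theirs. Classifications by depth are known for homomorphism polynomials when the circuits are monotone [2] or symmetric [8]. We know of no earlier result that determines the optimal depth for query probabilities.

### 1.1 Overview of Results

**Hierarchical queries.** Write $x\sqsupset y$ if the sub-goals containing $x$ strictly include those containing $y$. For a hierarchical conjunctive query without self-joins or arithmetic predicates, $\delta$ is the number of variables in a longest chain $x_1\sqsupset\dots\sqsupset x_d$. For example,
$$q_d=R_1(x_1),R_2(x_1,x_2),\dots,R_d(x_1,\dots,x_d)$$
has $\delta(q_d)=V(q_d)=d$. Hence the depth bound in [6] cannot be lowered by even one level.

**Self-joins.** With self-joins, chains of variables no longer determine the depth. For $d\ge2$ let
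$$f_i=R_i(x_1,\dots,x_i),R_{i+1}(x_1,\dots,x_{i+1}),\qquad q'_d=f_1\wedge\dots\wedge f_{d-1},$$
where each $f_i$ has its own variables. Every chain has at most two variables, yet $\delta(q'_d)=d$. The depth comes from a term of the inclusion/exclusion formula. Such terms can also cancel, so $\delta$ is defined from the terms that remain.

**Hard queries.** The value $\delta$ refines the dichotomy.

**Corollary 1.2.** Let $q$ have no arithmetic predicates. If $\delta(q)<\infty$, then $q$ is in PTIME. If $\delta(q)=\infty$, then $q$ is #P-hard.

*Proof.* In the first case we construct and evaluate the formula of Sec. 3.1. For the second we use the theorem of [7]: either the algorithm given there succeeds on $q$, or $q$ is #P-hard. A successful run has recursion depth bounded in terms of $q$, and each step is a bounded arithmetic expression or a product over the domain. It is therefore a plan, which Theorem 1.1(2) excludes. ∎

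**Multiplications.** An *arithmetic circuit* has gates for linear combinations and for products, both of unbounded fan-in. Its *product-depth* is the largest number of product gates on a path. All aggregates in Theorem 1.1(1) are products. About half of these levels can be traded for sums, and no more.

**Theorem 1.3.** If $1\le\delta(q)<\infty$, then the least product-depth of a polynomial-size family of arithmetic circuits over $\mathbb C$ for $p_N(q)$ is $\lfloor\delta(q)/2\rfloor+1$. It is attained by formulas. If $\delta(q)=\infty$, no constant product-depth suffices.

Sec. 2 defines $\delta$, and Sec. 3 proves the upper bounds. Sec. 4 proves the lower bounds. Its main step shows that, whenever $\delta(q)\ge d$, any layered expression with $d$ levels of large sums occurs as a Taylor coefficient of the probability of $q$.

## 2. An Expansion Formula and the Depth of a Query

We give a semantic version of the inclusion/exclusion and separator steps of [7]. The lower bound needs each step to be unique, and each product to be split as far as possible.

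### 2.1 Local Queries

A *world* is a finite set of tuples. All properties of worlds below are monotone and false on the empty world. A *minterm* of a property $Q$ is a minimal world satisfying it, and $\mathrm{Tup}(Q)$ is the union of the minterms. For a set $X$ of tuples, $Q|X$ is the property whose minterms are those of $Q$ contained in $X$. Equivalently, it evaluates $Q$ on the part of the world inside $X$.

Let $C\subset\mathbb Q$ be finite, and let $G_C$ be the group of increasing bijections of $\mathbb Q$ that fix each element of $C$. Its finitely many orbits on tuples are the *$C$-types*. A type specifies the relation name and all comparisons among the entries and the elements of $C$. We use three further notions:

- A tuple is *ground* if all its entries are in $C$.
- A *$C$-map* on a world is a function on its elements that preserves the $C$-type of each of its tuples.
- A non-empty world is *$C$-connected* if it cannot be split into two non-empty parts that share no element outside $C$.

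**Definition 2.1.** A *$C$-query* is a property with minterms of bounded size that is preserved under images by $C$-maps. It is *local* if all its minterms are $C$-connected.

A query with constants in $C$ is a $C$-query, because each of its arithmetic predicates can be checked inside one tuple. A $C$-query is also a $C'$-query for every finite $C'\supseteq C$. If $X$ is a union of $C$-types and $Q$ is a $C$-query, then so is $Q|X$. Finite disjunctions of local queries are local; this includes the empty disjunction, *false*.

We work with the probability that $Q$ is **false**. A *weighting* $w$ assigns elements of a commutative ring to the tuples, and is zero outside some finite set $W$. Define
$$P_Q(w)=\sum_{B\subseteq W,\ B\not\models Q}\ \prod_{t\in B}w_t\prod_{t\in W-B}(1-w_t).$$
This does not depend on the choice of $W$. We regard $P_Q$ as a multilinear formal series in the variables $x_t$, with constant term 1.

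Suppose $w'$ is zero on ground tuples. The *gluing* $w\oplus_C w'$ is obtained by moving $w'$ with an element of $G_C$, so that the two supports share no element outside $C$, and then adding the weightings. A $C$-connected subset of the combined support lies in one of its two parts. Hence, for local $Q$,
$$P_Q(w\oplus_C w')=P_Q(w)\,P_Q(w').\tag{1}$$

### 2.2 Components and Primes

Two tuples are *adjacent* in $Q$ if some minterm contains both. A *component* of $Q$ is a property $Q|X$, where $X$ is a connected component of this graph on $\mathrm{Tup}(Q)$. The next fact is standard in this area; compare [12, Lemma 1.2].

**Lemma 2.2.**

(a) Suppose $P_Q=FH$, where $F$ mentions only tuples in $X$ and $H$ only tuples outside $X$. Then every minterm of $Q$ is contained in $X$ or disjoint from it.

(b) For finite $W$, the irreducible factors of $P_{Q|W}$ are the polynomials $P_K$, for the components $K$ of $Q|W$.

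*Proof.* Identify a world with its $0/1$ weighting. The factorization gives $P_Q(B\cap X)P_Q(B-X)=P_Q(B)P_Q(\emptyset)$. For a minterm $B$ that meets both sides, this reads $1=0$, which proves (a).

For (b), components use disjoint tuples, so $P_{Q|W}=\prod_KP_K$. Factors of a multilinear polynomial use disjoint variables, so (a) shows that each $P_K$ is irreducible. ∎

The *root* $\rho(K)$ of a component $K$ of a $C$-query is the set of elements outside $C$ that occur in every tuple of $\mathrm{Tup}(K)$. We prove the following in Appendix A.

**Lemma 2.3.** Both $K$ and the disjunction of the remaining components are $(C\cup\rho(K))$-queries.

A *$C$-prime* is a local $C$-query whose components form a single orbit of $G_C$. In any local query $Q$, the tuples of one orbit of components form a union of types. Thus $Q$ is, in a unique way, a disjunction of finitely many primes on disjoint sets of tuples. We say that these primes *occur* in $Q$. Then $P_Q$ is the product of their series.

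Distinct $C$-primes have no common component, although they may share tuples. A prime is *ground* if it consists of one ground tuple. Other primes mention no ground tuple.

### 2.3 The Expansion

**Theorem 2.4 (Expansion).** The series of distinct local $C$-queries are linearly independent. Every $C$-query $Q$ has a unique finite expansion
$$P_Q=\sum_i\mu_iP_{Q_i},\tag{2}$$
where the *terms* $Q_i$ are distinct local $C$-queries and the $\mu_i$ are non-zero integers. Moreover $\mathrm{Tup}(Q_i)\subseteq\mathrm{Tup}(Q)$.

*Proof.* For a $C$-connected world $B$, let $[B]$ be the property of containing an image of $B$ under a $C$-map. It is a local $C$-query.

Take one minterm of $Q$ from each of the finitely many orbits, and split it into maximal $C$-connected parts. Maps on different parts can be combined, since the parts share only elements of $C$. Hence $Q$ is a finite disjunction of conjunctions of queries $[B]$, each mentioning only tuples of $\mathrm{Tup}(Q)$.

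The indicator of $\neg Q$ is therefore an integer polynomial in the indicators of the $\neg[B]$. Each monomial is the indicator of the negation of a local query. Collecting equal terms and taking expectations gives (2).

For independence, suppose $\sum_i c_iP_{Q_i}=0$ with all $c_i\ne0$. Choose $i$ such that no other $Q_j$ implies $Q_i$. For each $j\ne i$ take a world that satisfies $Q_j$ but not $Q_i$. Move these worlds so that they share no element outside $C$. Their union satisfies every $Q_j$ with $j\neq i$, and by locality it does not satisfy $Q_i$. Evaluating there gives $c_i=0$, a contradiction. ∎

Equation (2) corresponds to the Möbius expansion of [7]. Similar independence arguments are used for counting query answers [4].

Suppose $Q,Q'$ are satisfiable $C$-queries on disjoint sets of tuples. Then
$$P_{Q\vee Q'}=P_QP_{Q'},\qquad 1-P_{Q\wedge Q'}=(1-P_Q)(1-P_{Q'}).\tag{3}$$
When these products are multiplied out, distinct pairs of terms give distinct terms. So in both cases the primes that occur are exactly those in the expansions of $Q$ and $Q'$.

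### 2.4 Depth

**Definition 2.5 (Depth).** For a $C$-query $Q$, let $\delta_C(Q)$ be the largest depth of a prime occurring in its expansion, or 0 if there is none. The depth of a $C$-prime $\tau$ with a component $K$ is
$$\delta_C(\tau)=\begin{cases}0&\text{if $\tau$ is ground,}\\ \infty&\text{if $\tau$ is not ground and }\rho(K)=\emptyset,\\ 1+\delta_{C\cup\rho(K)}(K)&\text{otherwise.}\end{cases}$$
Finally, $\delta(q)=\delta_C(q)$, where $C$ is the set of constants of $q$.

By symmetry the choice of $K$ does not matter. Each recursive step lowers the number of elements outside $C$ in every remaining tuple. The recursion therefore ends, and a finite $\delta(q)$ is at most $V(q)$.

**Proposition 2.6.** $\delta(q)$ is computable.

The proof is in Appendix B.

**Example 2.7.** Let $H_0=f\wedge g$, with $f=R(x),S(x,y)$ and $g=S(x',y'),T(y')$. Its expansion is $P_f+P_g-P_{f\vee g}$. The last term has a single component, whose root is empty. Hence $\delta(H_0)=\infty$.

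**Example 2.8.** Let $q$ be a hierarchical conjunctive query without self-joins or arithmetic predicates. We check by induction that its depth is its longest chain length, over any $C$ containing its constants. A ground sub-goal has depth 0, and by (3) a disconnected query has the maximum depth of its parts.

Otherwise let $\bar x$ be the variables common to all sub-goals. The queries $q[\bar a/\bar x]$ use disjoint tuples. Each is a single tuple or a conjunction of several queries on disjoint relations, so each is a component. Its root consists of the entries of $\bar a$ outside $C$. The components with non-empty root form a local query, and only finitely many others remain. By (3), the depth of $q$ is one more than that of $q[\bar a/\bar x]$.

**Example 2.9.** The query $q'_d$ is inversion-free, so it has a plan [6, 7], and Theorem 1.1 gives $\delta(q'_d)\le d$.

For $\bar a$ of length $j<d$, with distinct entries, let $K_{\bar a}=\bigvee_{i\ge j}f_i[\bar a/x_1\dots x_j]$. The expansion of $q'_d$ has the term $f_1\vee\dots\vee f_{d-1}$, whose components are the $K_a$. For $j=d-1$, the depth of $K_{\bar a}$ is 1. For smaller $j$, put $K'=\bigvee_bK_{\bar ab}$ and $K''=K'\vee\exists y\,R_{j+1}(\bar a,y)$. Then
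$$P_{K_{\bar a}}=P_{K''}+(1-x_{R_j(\bar a)})(P_{K'}-P_{K''}).$$
Every prime in the expansion of $K'$ survives in one of the two summands. So the depth of $K_{\bar a}$ exceeds that of $K_{\bar ab}$, for a new element $b$. It follows that $\delta(q'_d)=d$.

## 3. Shallow Formulas

### 3.1 Nested Aggregates

We prove Theorem 1.1(1). Suppose $\delta_C(Q)<\infty$, and every tuple of $\mathrm{Tup}(Q)$ has at most $v$ elements outside $C$. By induction on $v$, we construct a formula for $P_Q$ over a finite domain $A\supseteq C$. It has size $O(|A|^v)$ and nesting depth at most $\delta_C(Q)$.

By (2), $P_Q$ is a fixed integer polynomial in the series of finitely many primes. A ground prime contributes $1-x_t$. For any other prime $\tau$ we use one aggregate gate:
$$P_\tau=\prod_{K:\ \rho(K)\subseteq A}P_K.\tag{4}$$

The components of $\tau$ have roots of a common size $s\ge1$, and each is determined by its root. Indeed, an increasing bijection that maps $\rho(K)$ onto itself fixes it pointwise; if it lies in $G_C$, it then fixes $K$ by Lemma 2.3. So (4) has at most $|A|^s$ factors, each of size $O(|A|^{v-s})$ by induction. The factors are isomorphic as queries, so the hidden constants and the path lengths depend only on $Q$. Finally, $p_N(q)=1-P_q$. ∎

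### 3.2 Halving the Product-Depth

We use logarithms, univariate factorization and interpolation, as in the depth-three constructions of [9, 16, 17]. Let $M$ be the number of tuples over $A_N$. In this subsection, $\equiv$ means equality up to terms of degree greater than $M$.

**Lemma 3.1.** Fix $s$. Every complex power series $F$ in $s$ variables with $F(0)=1$ is $\equiv$ to a product of $M^{O(1)}$ affine forms.

*Proof.* The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. For $j\le M$ this space has dimension at most $(M+1)^s$. Hence $\log F\equiv\sum_i\lambda_i^{j_i}$ for $M^{O(1)}$ linear forms $\lambda_i$, and $F\equiv\prod_i\exp(\lambda_i^{j_i})$. After truncation each factor is a univariate polynomial in $\lambda_i$, which splits over $\mathbb C$. ∎

Call a series *$\Delta$-good* if it is $\equiv$ to a polynomial-size formula of product-depth at most $\Delta$ whose top gate is a product. A product of polynomially many $\Delta$-good series is $\Delta$-good, because the top gates can be merged.

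**Lemma 3.2.** If a prime $\tau$ has depth at most $2\Delta-1$, then $P_\tau$ is $\Delta$-good.

*Proof.* We use induction on $\Delta$. Ground primes are immediate. Otherwise, by (4), it suffices to treat one factor $P_K$. This is a fixed polynomial in series $P_\sigma$, for primes $\sigma$ of depth at most $2\Delta-2$. If $\Delta=1$, these primes are ground and Lemma 3.1 applies directly.

Let $\Delta\ge2$. We claim that $\log P_\sigma\equiv G_\sigma$ for a polynomial-size formula $G_\sigma$ of product-depth at most $\Delta-1$. For ground $\sigma$, truncate $\log(1-x_t)$. Otherwise $\log P_\sigma=\sum_{K'}\log P_{K'}$ by (4). Each summand is a power series in boundedly many expressions $P_\pi-1$, where $\pi$ has depth at most $2\Delta-3$. It is thus $\equiv$ to a polynomial of degree at most $M$ in the $P_\pi$. That polynomial has $M^{O(1)}$ monomials, and each is $(\Delta-1)$-good. This proves the claim.

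Since $P_\sigma\equiv\exp G_\sigma$, the factor $P_K$ is $\equiv$ to a power series with constant term 1 in boundedly many $G_\sigma$. The $G_\sigma$ have no constant term, so Lemma 3.1 turns this series into a product of affine forms in them. ∎

Now take $\Delta=\lfloor\delta(q)/2\rfloor+1$. By (2) and Lemma 3.2, $p_N(q)\equiv\Phi$ for a polynomial-size formula $\Phi$ of product-depth at most $\Delta$. Since $p_N(q)$ has degree at most $M$, it is the part of $\Phi$ of degree at most $M$. By interpolation, this part is a linear combination of $\Phi(\xi x)$ for $\deg\Phi+1$ scalars $\xi$. The degree of a formula is at most its size, so the upper bound in Theorem 1.3 follows.

## 4. Lower Bounds

We first illustrate the reduction.

**Example 4.1.** For $q=R(x),S(x,y)$ we have
$$P_q=\prod_a\Big(1-x_{R(a)}+x_{R(a)}\prod_b(1-x_{S(a,b)})\Big).$$
Let $f_{a,1},\dots,f_{a,r}$ be sums of variables. For each summand $z$ of $f_{a,j}$, create a new tuple $S(a,b)$ of weight $-\varepsilon_jz$. Give each $R(a)$ the weight $\varepsilon_0$. The coefficient of $\varepsilon_0\varepsilon_1\cdots\varepsilon_r$ in $P_q$ is then $\sum_a\prod_jf_{a,j}$, which has two levels of large sums.

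For a general query the expansion has many primes, and they share tuples. A weighting designed for one prime also affects the others, and their contributions may cancel. We therefore choose one prime at each level, and construct weightings that change only that prime, to leading order.

### 4.1 A Chain of Primes

**Lemma 4.2.** Let $\tau$ be a $C$-prime of depth at least $k\ge2$. There are a finite $C'\supseteq C$ and a $C'$-prime $\tau'$ of depth at least $k-1$ that occurs in some, but not all, terms of the expansion of $\tau$ over $C'$.

*Proof.* Let $K$ be a component of $\tau$ and put $C^0=C\cup\rho(K)$. We will choose $C'\supseteq C^0$. By Lemma 2.3 and (3), it suffices to find $\tau'$ in some, but not all, terms of the expansion of $K$.

Suppose a prime $\tau'$ occurs in all those terms. Then $P_K=P_{\tau'}H$, where $H$ mentions only tuples in $\mathrm{Tup}(K)-\mathrm{Tup}(\tau')$. Since $K$ is a component, Lemma 2.2(a) shows that this set is empty, so $K=\tau'$. It is thus enough to choose $C'$ such that $K$ is not local over $C'$ and $\delta_{C'}(K)\ge k-1$.

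*Case 1: $K$ is not local over $C^0$.* The minterms of $K$ are $C$-connected, so $\rho(K)\ne\emptyset$. By Definition 2.5 we can take $C'=C^0$.

*Case 2: $K$ is local over $C^0$.* The component $K$ is not a single tuple, since $\tau$ would then have depth at most 1. So it has a minterm with at least two tuples. Add the elements of this minterm to $C^0$ to obtain $C'$. Then $K$ is not local over $C'$.

Let $X$ be the set of tuples that avoid $C'-C^0$. There is an order isomorphism from $\mathbb Q$ onto $\mathbb Q-(C'-C^0)$ that fixes $C^0$. Both it and its inverse preserve $C^0$-types, so it carries the minterms of $K$ onto those of $K|X$. Hence $K|X$ is local over $C'$ and is a single component with more than one tuple. Moreover, no element outside $C^0$ occurs in all its tuples.

Restrict the expansion of $K$ over $C'$ to $X$. By linear independence, some term $Q_i$ satisfies $Q_i|X=K|X$. The minterms of $K|X$ then lie in one component of $Q_i$. This component is not a ground tuple and has empty root. Therefore $\delta_{C'}(K)=\infty$. ∎

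For the rest of Sec. 4, fix an integer $d$ with $1\le d\le\delta(q)$. Let $C_d$ be the set of constants of $q$, and choose a prime $\tau_d$ of depth at least $d$ in the expansion of $q$. Repeated use of Lemma 4.2 gives sets $C_d\subseteq\dots\subseteq C_1$ and non-ground $C_k$-primes $\tau_k$. For $k\ge2$, the prime $\tau_{k-1}$ occurs in some, but not all, terms of the expansion of $\tau_k$ over $C_{k-1}$.

We also record the primes that could interfere. Let $\mathcal F_d$ consist of the primes in the expansion of $q$. Let $\mathcal F_{k-1}$ consist of the primes in the expansions over $C_{k-1}$ of the members of $\mathcal F_k$. These sets are finite, and $\tau_k\in\mathcal F_k$.

### 4.2 Separating One Prime

**Lemma 4.3.** Let $\mathcal F$ be a finite set of $C$-primes, with a multilinear series $\beta_\tau$ for each $\tau\in\mathcal F$. Let $\sigma\in\mathcal F$. Suppose $\beta_\sigma$ mentions only tuples of $\mathrm{Tup}(\sigma)$ and is not a constant multiple of $P_\sigma$. Let $E$ be a non-constant univariate polynomial.

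Then there is a finite set $W$ of tuples such that, with all variables outside $W$ set to zero, $E(\beta_\sigma/P_\sigma)$ is not a linear combination of the functions $E(\beta_\tau/P_\tau)$ with $\tau\ne\sigma$.

*Proof.* For some finite $W$, the ratio $\beta_\sigma/P_\sigma$ depends on a variable $x_t$ with $t\in\mathrm{Tup}(\sigma)$. This remains true when $W$ grows. Include in $W$ a minterm of $\sigma$ containing $t$.

Consider any other $\tau\in\mathcal F$ that mentions $t$. The components of $t$ in $\sigma$ and in $\tau$ are different, so some minterm belongs to only one of them. Include in $W$ a path of minterms of that component leading from $t$ to this minterm. Now the components of $t$ in $\sigma|W$ and in $\tau|W$ are different.

Let $\pi$ be the polynomial of the component of $t$ in $\sigma|W$. By Lemma 2.2(b), $\pi$ is irreducible and divides $P_{\sigma|W}$, but it divides no other $P_{\tau|W}$.

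Nor does $\pi$ divide $\beta_\sigma$. If it did, multilinearity would make both $\beta_\sigma/\pi$ and $P_\sigma/\pi$ free of $x_t$, contrary to the choice of $t$. Hence $E(\beta_\sigma/P_\sigma)$ has a pole along $\pi=0$, and none of the other functions does. ∎

### 4.3 Embedding Nested Sums

A *shape* of height 0 is a leaf, and a polynomial has this shape if it is a variable. A shape of height $k\ge1$ is a non-empty list $T=(T_1,\dots,T_r)$ of shapes of height $k-1$. A polynomial has *shape $T$ and fan-in $n$* if it is a sum of at most $n$ products $f_1\cdots f_r$, where each $f_j$ has shape $T_j$ and fan-in $n$.

We write $z$ for the variables of these polynomials. Weights will be complex polynomials in $z$ and in some auxiliary variables. A weighting is *admissible* if every weight has degree at most one in $z$ and vanishes when the auxiliary variables are zero. In that case $\log P_Q(w)$ is a power series in the auxiliary variables, without constant term.

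We write $[\theta]F$ for the coefficient of a monomial $\theta$ in $F$. We also put $\mathbf 1_\tau=1$ if $\tau$ is the chosen prime at its level, and $\mathbf 1_\tau=0$ otherwise.

**Lemma 4.4.** Let $T$ be a shape of height $k$, where $1\le k\le d$. There is an integer $\kappa\ge1$ with the following property. For every $n$ and every $f$ of shape $T$ and fan-in $n$, there is an admissible weighting $w$, with one auxiliary variable $\varepsilon$, such that
$$P_\tau(w)=1+\mathbf 1_\tau\,\varepsilon^\kappa f\pmod{\varepsilon^{\kappa+1}}\qquad\text{for all }\tau\in\mathcal F_k.$$
Its support consists of $O(n^k)$ tuples, none of them ground over $C_k$.

*Proof.* We use induction on $k$, and first treat one summand $f_1\cdots f_r$ of $f$.

*Step 1: creating the product.* Let $W$ be a finite set of tuples, to be chosen in Step 2. Let $x$ be the weighting that gives each $t\in W$ its own auxiliary variable $x_t$. We construct an admissible $v$, and a monomial $\theta$ in further auxiliary variables $\varepsilon_1,\dots,\varepsilon_r$, such that
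$$[\theta]\log P_\tau(v)=f_1\cdots f_r\cdot E\big(\beta_\tau(x)/P_\tau(x)\big)\qquad(\tau\in\mathcal F_k).\tag{5}$$
Here $E$ and the $\beta_\tau$ will satisfy the hypotheses of Lemma 4.3 for $\sigma=\tau_k$.

For $k=1$, the $f_j$ are variables. Fix $t\in\mathrm{Tup}(\tau_1)$, and obtain $v$ from $x$ by adding $\sum_j\varepsilon_jf_j$ to the weight of $t$. Since $P_\tau$ is affine in $x_t$, (5) holds with
$$\theta=\varepsilon_1\cdots\varepsilon_r,\qquad\beta_\tau=\partial P_\tau/\partial x_t,\qquad E(Y)=(-1)^{r-1}(r-1)!\,Y^r.$$
The series $\beta_{\tau_1}$ is non-zero and free of $x_t$, so it is not a constant multiple of $P_{\tau_1}$.

For $k\ge2$, take the weightings $w_j$ and exponents $\kappa_j$ that induction provides for the $f_j$. Glue them over $C_{k-1}$:
$$v=x\oplus w_1(\varepsilon_1)\oplus\dots\oplus w_r(\varepsilon_r),\qquad\theta=\prod_j\varepsilon_j^{\kappa_j}.$$
Let $\beta_\tau$ be the part of the expansion of $\tau$ over $C_{k-1}$ formed by the terms in which $\tau_{k-1}$ occurs. For $\tau=\tau_k$ it includes some terms but not all. By Theorem 2.4 it satisfies the hypotheses of Lemma 4.3.

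Apply (1) to each term. Modulo the powers $\varepsilon_j^{\kappa_j+1}$, we get
$$P_\tau(v)=P_\tau(x)+\beta_\tau(x)\Big(\prod_j(1+\varepsilon_j^{\kappa_j}f_j)-1\Big).\tag{6}$$
Modulo the same powers, the product equals $e^s$, where $s=\sum_j\varepsilon_j^{\kappa_j}f_j$. Also, $[\theta]s^i$ is $r!\,f_1\cdots f_r$ for $i=r$, and zero otherwise. Hence (5) holds with
$$E(Y)=\frac{\partial^r}{\partial s^r}\log\big(1+Y(e^s-1)\big)\Big|_{s=0}.$$
This polynomial has degree $r$, with leading coefficient $(-1)^{r-1}(r-1)!$.

*Step 2: isolating $\tau_k$.* Choose $W$ by Lemma 4.3. Then some finite linear combination of Taylor coefficients at $x=0$ takes the value $\mathbf 1_\tau$ on $E(\beta_\tau/P_\tau)$, for each $\tau\in\mathcal F_k$. By (5), a fixed linear combination of coefficients of $\log P_\tau(v)$, taken in all the auxiliary variables, equals $\mathbf 1_\tau f_1\cdots f_r$.

A coefficient of a homogeneous polynomial of given degree is a fixed linear combination of finitely many of its values. We may therefore replace the auxiliary variables by constant multiples of a single variable $\varepsilon$, in finitely many ways. This gives admissible weightings $v_i$, integers $m_i\ge1$ and scalars $\lambda_i\ne0$ such that
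$$\sum_i\lambda_i\,[\varepsilon^{m_i}]\log P_\tau(v_i)=\mathbf 1_\tau f_1\cdots f_r.\tag{7}$$
The substitutions, the $m_i$ and the $\lambda_i$ do not depend on $n$ or on the $f_j$.

Delete from each $v_i$ the tuples that are ground over $C_k$. Equation (7) is unchanged for non-ground primes, and both of its sides are now zero for ground primes.

*Step 3: removing the lower-order terms.* We use roots of unity, as in [17]. Let $\kappa$ be a common multiple of the $m_i$. For every $i$ and every root $\xi$ of $\xi^{m_i}=\lambda_i/m_i$, take a copy of $v_i$ with $\varepsilon$ replaced by $\xi\varepsilon^{\kappa/m_i}$. Glue all the copies over $C_k$.

By (1) their logarithms add. The sum $\sum_\xi\xi^j$ is zero for $0<j<m_i$, and is $\lambda_i$ for $j=m_i$. So by (7), the logarithm of $P_\tau$ on the result is $\mathbf 1_\tau\varepsilon^\kappa f_1\cdots f_r$ modulo $\varepsilon^{\kappa+1}$.

This weighting has $O(n^{k-1})$ tuples. Glue one such weighting for each summand of $f$, again over $C_k$, and exponentiate. ∎

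**Theorem 4.5 (Embedding).** Let $T_1,\dots,T_r$ be shapes of height $d$, where $1\le d\le\delta(q)$. There is a non-constant monomial $\theta$ in $\varepsilon_1,\dots,\varepsilon_r$ with the following property. Whenever each $f_j$ has shape $T_j$ and fan-in $n$, there are a real weighting $b_0$ and an admissible weighting $w$, supported on $O(n^d)$ tuples, such that
$$[\theta]P_q(b_0+w)=\lambda f_1\cdots f_r\qquad\text{for a constant }\lambda\ne0.$$

*Proof.* Let $\beta$ be the part of the expansion of $q$ in which $\tau_d$ occurs. By Theorem 2.4 it is non-zero, so we can choose $b_0$ with $\lambda=\beta(b_0)\ne0$. Glue to $b_0$, over $C_d$, the weightings $w_j(\varepsilon_j)$ from Lemma 4.4. The computation in (6) gives the claim, with $\theta=\prod_j\varepsilon_j^{\kappa_j}$. ∎

### 4.4 A Polynomial That Needs $d$ Levels

We use the coefficient matrices of Nisan and Wigderson [16], with groups of variables of unequal sizes as in [14]. Tuning those sizes to the depth is also used in [3]. We give the argument in full, because we need a version that allows scalar gates and loses no level.

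Fix an integer $\gamma\ge1$, and define
$$D_{-1}=D_0=1,\qquad a_k=8\gamma D_{k-1},\qquad D_k=D_{k-2}+a_kD_{k-1}\quad(k\ge1),$$
$$\ell_d=0,\qquad\ell_{d-1}=1,\qquad\ell_{k-2}=a_k\ell_{k-1}+\ell_k\quad(k=d,\dots,1).$$
Let $L=\ell_{-1}+\ell_0$ and $n=m^L$, where the integer $m$ tends to infinity.

We define families of polynomials $U_k[u]$, indexed by strings $u\in[m]^{\ell_k}$. The family $U_{-1}$ consists of distinct variables and is called a *row group*. The family $U_0$ also consists of distinct variables and is called a *column group*. For $1\le k\le d$, let
$$U_k[u]=\sum_{u_1,\dots,u_{a_k}\in[m]^{\ell_{k-1}}}U_{k-2}[u_1\cdots u_{a_k}u]\ \prod_{j=1}^{a_k}U^{(j)}_{k-1}[u_j],\tag{8}$$
where the $a_k+1$ families on the right are copies on disjoint groups.

Thus $U_k$ uses $D_k$ groups, and $U_d$ is a single polynomial. After padding with one-element lists, $U_d$ has fan-in $n$ and a shape of height $d$ that does not depend on $m$. Let $U$ be the product of $r=8\gamma D_d$ copies of $U_d$ on disjoint groups. It uses $8\gamma D_d^2$ groups in all.

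Let $S$ be a set of groups. A polynomial $g$ is *set-multilinear on $S$* if each monomial is a product of exactly one variable from each group in $S$. Its coefficients form a matrix, whose rows are the choices from the row groups and whose columns are the choices from the column groups. Define the relative rank
$$\mathrm{rk}(g)=\frac{\text{rank of this matrix}}{\sqrt{\#\text{rows}\cdot\#\text{columns}}}\le1.$$
It is subadditive. It is also multiplicative for polynomials on disjoint sets of groups, since the matrix of their product is a Kronecker product. We prove the following in Appendix C.

**Lemma 4.6.**

(a) The matrix of $U$ is a permutation matrix.

(b) Let $1\le k\le d$. If $g$ is set-multilinear on $S$ and $0<|S|<D_k$, then $\mathrm{rk}(g)\le n^{-1/(4D_k)}$.

### 4.5 The General Lower Bound

**Theorem 4.7.** Let $d$ be an integer with $1\le d\le\delta(q)$. Then $q$ has no plan of nesting depth at most $d-1$. This holds even if the plan may read arbitrary affine forms in the $x_t$ as inputs, and may output an arbitrary linear combination of its gates. It also holds for plans over $\mathbb C$ with polynomial scalar gates.

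*Proof.* Suppose there is such a plan, with constant $c$. Take $\gamma=c(d+1)$ and $N=n^{d+1}$, so that the circuit has size at most $n^\gamma$.

Apply Theorem 4.5 to $U$, obtaining $\theta$, $b_0$ and $w$. For large $m$, an element of $G_{C_d}$ moves both supports into $A_N$. The degree $\kappa$ of $\theta$ and the number of groups do not depend on $m$.

*The base point.* For a real weighting $b$ over $A_N$, take the part of $[\theta]P_q(b+w)$ that is set-multilinear on all the groups. The determinant of its matrix is a polynomial in $b$. By Lemma 4.6(a) it is non-zero at $b_0$, and hence at some point $b\in O_N$. Fix this $b$. The corresponding part has relative rank 1.

*The values of the gates.* Work in $\mathbb C[z,\varepsilon_1,\dots,\varepsilon_r]$ modulo the following monomials:

- products of two variables from the same group, including squares;
- monomials of degree greater than $\kappa$ in the $\varepsilon_j$.

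The ideal $\mathfrak m$ generated by the $\varepsilon_j$ satisfies $\mathfrak m^{\kappa+1}=0$ and contains all weights of $w$. Give each gate the value obtained by substituting the increment $w$ into its Taylor expansion at $b$. This value is a constant plus an element of $\mathfrak m$. The substitution respects sums and products. By the chain rule, the value of a scalar gate is a polynomial of degree at most $\kappa$ in the values of its arguments.

Each element of this ring is uniquely of the form $g=\sum_{S,\nu}g_{S,\nu}\,\nu$, where $\nu$ is a monomial in the $\varepsilon_j$ and $g_{S,\nu}$ is set-multilinear on $S$. For $0\le k<d$ put $\eta_k=1/(4D_{k+1}^2)$. Call $g$ *$k$-small* if
$$\mathrm{rk}(g_{S,\nu})=O\big(n^{-\eta_k|S|}\big)\qquad\text{for all }S,\nu.$$
This is automatic for $S=\emptyset$. By Lemma 4.6(b) it is also automatic for $0<|S|<D_{k+1}$.

We show that a gate of nesting depth at most $k$ has a $k$-small value. The induction has at most $c$ steps along any path, so the hidden constants are independent of $m$ and of the gate.

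*Inputs.* An affine form in the $x_t$ has a value of degree at most one in $z$. Only sets with $|S|\le1<D_1$ occur, so this value is 0-small.

*Scalar gates.* Multiplication by a constant does not increase relative rank, and the sum of two $k$-small elements is $k$-small. So is their product: each of its parts is a sum of boundedly many products $g_{S',\nu'}\,g'_{S-S',\nu''}$. Hence every polynomial of bounded degree in boundedly many $k$-small elements is $k$-small.

*Sums.* Let $1\le k<d$, and let $g$ be a sum of at most $n^\gamma$ elements that are $(k-1)$-small. We need only consider $|S|\ge D_{k+1}$. Since $D_{k+1}\ge8\gamma D_k^2$, we then have $\eta_{k-1}|S|\ge2\gamma$. Therefore
$$\mathrm{rk}(g_{S,\nu})=O\big(n^{\gamma-\eta_{k-1}|S|}\big)=O\big(n^{-\eta_{k-1}|S|/2}\big)=O\big(n^{-\eta_k|S|}\big).$$

*Products.* Consider a product of at most $n^\gamma$ gate values that are $(k-1)$-small. If more than $\kappa$ of them lie in $\mathfrak m$, the product is zero. Otherwise set those factors aside, and write the others as $c_j(1+g_j)$ with $c_j\in\mathbb C$ and $g_j\in\mathfrak m$. Their product is a constant multiple of
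$$\exp\Big(\sum_j\log(1+g_j)\Big).$$
Here $\exp$ and $\log$ are polynomials of degree at most $\kappa$. By the two preceding cases, the whole product is $k$-small.

*The output.* It is a linear combination of at most $n^\gamma$ values that are $(d-1)$-small. For the set $S$ of all groups we have $\eta_{d-1}|S|=2\gamma$. So the $(S,\theta)$ part of the output has relative rank $O(n^{-\gamma})$. But the output equals $1-P_q$ near $b$, so this part has relative rank 1. For large $m$ this is a contradiction. ∎

Theorem 1.1(2) follows.

For Theorem 1.3, consider polynomial-size arithmetic circuits of product-depth $\Delta$. Merge consecutive linear combinations, at polynomial cost. The bottom linear combinations are affine forms in the inputs, and the top one is the output. Theorem 4.7 charges for neither, so $\Delta=0$ is impossible when $\delta(q)\ge1$.

For $\Delta\ge1$, the remaining circuit has nesting depth at most $2\Delta-1$, with scalar gates supplying the coefficients. Hence $2\Delta-1\ge\delta(q)$. This excludes $\delta(q)=\infty$, and otherwise gives $\Delta\ge\lfloor\delta(q)/2\rfloor+1$, matching Sec. 3.2. ∎

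## 5. Conclusions

The tractable queries form a strict hierarchy according to the number of nested aggregations they require. Inclusion/exclusion, followed by the finest factorization into independent events, attains the optimum for every union of conjunctive queries that has a plan. Larger polynomial size and smooth scalar operations save no level.

Several questions remain. Our size lower bound at depth $\delta(q)-1$ is only superpolynomial, and its true order is open. The proof concerns exact computation on an open set of probabilities, so it does not address approximation or algorithms that operate on bits. It would also be interesting to determine the depth for queries with negated sub-goals or unrestricted arithmetic predicates.

## Appendix

### A. Proof of Lemma 2.3

This is the classical argument for least supports over a dense order [10, Ch. 4]. Say that a finite set $Z\supseteq C$ *supports* $K$ if $G_Z$ fixes $K$. For each $t\in\mathrm{Tup}(K)$, the set $C$ together with the entries of $t$ supports $K$, since $K$ is the only component containing $t$.

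Suppose $Z$ and $Z'$ support $K$, and $a\in Z-Z'$. We show that $Z_0=Z-\{a\}$ supports $K$. Let $I$ be the open interval determined by $Z_0$ that contains $a$. For $g\in G_{Z_0}$, the component $gK$ depends only on $g(a)$; call it $K(g(a))$.

A point $a'>a$ close enough to $a$ is the image of $a$ under an element of $G_{Z_0\cup Z'}$. Hence $K(a')=K(a)$. The group $G_{Z_0}$ is transitive on increasing pairs from $I$, so $K(\cdot)$ is constant on $I$. Thus $Z_0$ supports $K$.

Removing elements in this way, we find that $C\cup\rho(K)$ supports $K$. So $\mathrm{Tup}(K)$ and its complement are unions of $(C\cup\rho(K))$-types. The two properties in the lemma are the restrictions of the original query to these sets. ∎

### B. Proof of Proposition 2.6

Represent a $C$-query by one minterm from each orbit. Its truth on a world is then decidable, and so is the equivalence of two such queries. Worlds of bounded size can be listed up to $G_{C'}$ for any finite $C'$. Hence we can enlarge $C$, restrict to unions of types, and carry out the construction in Theorem 2.4.

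It remains to find the primes and roots of a local query. Join two types if they contain adjacent tuples. The connected components of this finite graph give the primes.

For the roots, start with $R(t)$ equal to the set of entries of $t$ outside $C$. Repeatedly replace $R(t)$ by its intersection with all the sets $R(t')$, for $t'$ adjacent to $t$. The assignment commutes with $G_C$, and there are finitely many orbits of tuples and of adjacent pairs. So each round is computable, and the process stabilizes. At that point $R(t)$ is the root of the component of $t$.

Within a prime, a component is determined by its root (Sec. 3.1). This identifies its tuples, and allows the recursion in Definition 2.5 to continue. ∎

### C. Proof of Lemma 4.6

(a) Call the column groups the *long side* of $U_k$ when $k$ is even, and the row groups when $k$ is odd. The remaining groups form the *short side*. Consider the pairs consisting of an index $u$ and a monomial in the full expansion of $U_k[u]$. We claim that each of the following determines exactly one such pair:

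- any choice of variables on the long side;
- any choice of variables on the short side, together with any $u$.

This is immediate for $k=-1,0$. In (8), the long side consists of the long side of $U_{k-2}$ and the short sides of the $U^{(j)}_{k-1}$.

Suppose the long side is given. Its part in $U_{k-2}$ determines $u_1,\dots,u_{a_k},u$ and the rest of that factor. Each $u_j$, together with the given short side of $U^{(j)}_{k-1}$, then determines the rest of the $j$-th factor.

Conversely, suppose the short side and $u$ are given. The long sides of the $U^{(j)}_{k-1}$ determine the $u_j$ and the rest of those factors. The string $u_1\cdots u_{a_k}u$, together with the short side of $U_{k-2}$, determines the remaining factor. This proves the claim.

Since $\ell_d=0$, the matrix of $U_d$ is a permutation matrix. The matrix of $U$ is a Kronecker power of it.

(b) Suppose $S$ has $i$ row groups and $j$ column groups, and put $\lambda(i,j)=j\ell_0-i\ell_{-1}$. The rank of a matrix is at most its smaller dimension, so
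$$\mathrm{rk}(g)\le m^{-|\lambda(i,j)|/2}.$$

Define $e_{-1}=(1,0)$, $e_0=(0,1)$ and $e_k=e_{k-2}+a_ke_{k-1}$. By induction, the coordinates of $e_k$ sum to $D_k$, the vectors $e_{k-1},e_k$ form a basis of $\mathbb Z^2$, and
$$\lambda(e_k)=(-1)^k\ell_k,\qquad\ell_{k-1}D_k+\ell_kD_{k-1}=L.$$
Since $\ell_k\le\ell_{k-1}$ and $D_{k-1}\le D_k$, the last identity gives $\ell_{k-1}\ge L/(2D_k)$.

Write $(i,j)=\alpha e_{k-1}+\alpha'e_k$ with integers $\alpha,\alpha'$. The condition $0<\alpha D_{k-1}+\alpha'D_k<D_k$ forces $\alpha\ne0$ and $\alpha\alpha'\le0$. Hence
$$|\lambda(i,j)|=|\alpha|\ell_{k-1}+|\alpha'|\ell_k\ge\frac{L}{2D_k}.$$
As $n=m^L$, we obtain $\mathrm{rk}(g)\le n^{-1/(4D_k)}$. ∎
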